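\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem*{claim}{\textbf{Claim}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{x_{ss}}

\begin{document}

\title{The Optimality Gap of a Model-free False Data Injection Attack: A Counterexample and a Short Small-Gain Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeroth-order feedback optimization allows an adversary to tune an injected signal without a model of the plant. The main theorem of Luo, Fang, He, Zhao and Paccagnan (arXiv:2212.07633) asserts that the average optimality gap of such an attack decays like $1/T$ in the number $T$ of iterations. We show that this statement is false: on a stable linear plant with a convex cost, the gap can equal the same positive number for all horizons and all step sizes. The theorem therefore cannot be proved at full strength. We prove a corrected version, for the same algorithm and the entire original range of step sizes, by a short and self-contained argument. Three scalar inequalities, valid along every sample path, replace the coupled moment recursions of the original analysis. For convex costs and suitable step sizes, the claimed rate holds above an explicit floor, caused by the probing signal and by the transients of the plant. Examples show that neither convexity nor either source of the floor can be removed. Finally, we extend the bound to drifting objectives and show that holding each injection for logarithmically many steps makes the gap vanish.
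\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{alse} data injection (FDI) attacks corrupt the signals of a networked control system in order to change its behavior. To judge how exposed a system is, one needs to know what an adversary can achieve from measurements alone. Luo \emph{et al.} \cite{luo} study this question for an adversary that probes the plant at random and runs projected descent on the observed cost.

\subsection{Motivation}
The main result of \cite{luo}, its Theorem 1, gives this attack an average optimality gap of order $1/T$. The proof couples two moment recursions through a $2\times2$ matrix and invokes a lemma on coupled series from \cite{he}. Two features of the attack conflict with the conclusion. First, the probing signal is never switched off, so the injection does not settle at a minimizer. Second, the cost is read before the plant has settled, so the gradient estimate is biased. It is thus necessary to determine which bound is true before asking how simply it can be proved.

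\subsection{Contributions}
We do not prove \cite[Theorem 1]{luo} as stated, because it is false. We refute it and give a short proof of a corrected statement. Table \ref{tab} compares the two analyses, and our results are as follows.

\begin{table}[h]
\caption{Two analyses of the same attack}
\label{tab}
\centering
\begin{tabular}{ccc}
\toprule
 & \cite[Theorem 1]{luo} & This work\\
\midrule
\textbf{Step sizes} & $0<\kappa<\kappa^*$ & A range containing $(0,\kappa^*)$\\
\textbf{Convexity} & Used, not assumed & Assumed, cannot be dropped\\
\textbf{Closed loop} & Matrix recursion for moments & Pathwise scalar small gain\\
\textbf{Limiting gap} & Claimed to be zero & Explicit floor, can be positive\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item We give a counterexample in which the gap is computed exactly (Proposition \ref{prop}).
\item We bound the gap, with explicit constants, for every step size allowed in \cite{luo} (Theorem \ref{main}). The claimed rate is recovered above a floor (Corollary \ref{rate}). The proof needs no smoothness estimate, no lemma on coupled series and no factor $1/(1-\rho)$.
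\item We show that adding the smoothing precision to the claimed bound would not repair it, and that the bias in our bound has the right order in the convergence rate of the plant (Theorem \ref{lower}).
\end{itemize}

\subsection{Paper organization}
Section \ref{related} reviews earlier work, and Section \ref{problem} states the model and the claim under study. Section \ref{analysis} contains the counterexamples and the corrected theorem. Section \ref{drift} treats drifting objectives, Section \ref{discussion} discusses the original proof and a remedy for the floor, and Section \ref{conclusion} concludes. The remaining proofs are in the Appendix.

\section{Related works}\label{related}
The relevant literature splits according to whether the cost is observed directly or through a dynamical system.

For directly observed costs, Zinkevich \cite{zink} gives the telescoping analysis of projected online descent, including moving comparators. Flaxman \emph{et al.} \cite{fkm} combine it with a gradient estimate obtained by sampling a sphere. Zhang \emph{et al.} \cite{zhang,zhang2} introduce the residual estimate used here. They control its second moment by a contraction and obtain the rate $\mathcal O(p/\sqrt T)$ for a fixed convex Lipschitz cost in dimension $p$. Ye and Chang \cite{ye} improve this to $\mathcal O(\sqrt{p/T})$. The optimization part of our proof is the standard argument of these works. Robert and Bianchin \cite{robert} analyze a direct-search form of residual feedback.

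For costs observed through a plant, the closest work is that of He \emph{et al.} \cite{he}, from which \cite{luo} takes its coupled recursions. That paper bounds stationarity measures for nonconvex costs, and its Theorem 5 already retains a non-decaying term due to the plant. Mehrnoosh and Bianchin \cite{mb} study a two-point controller. We treat the feedback loop by the small-gain principle of Zames \cite{zames}, which has also been applied to optimization algorithms, e.g., in \cite{nedic}. What we add is its pathwise use for this loop, the resulting bound, and the counterexamples.

All references to \cite{luo} concern the arXiv text. A journal version exists \cite{luoj}; we have not examined its text and make no assertion about it.

\section{Problem formulation}\label{problem}
\subsection{System dynamic model \& adversary model}
The attacked plant is
\begin{align*}
x_{k+1}=f(x_k,u)+\Gamma\theta_k,\qquad y_k=g(x_k),
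\end{align*}
where $\theta_k\in\mathbb R^p$ is the injection. As in the formulation of \cite{luo}, the objective is the same at every iteration, so we fix the input $u$ and the target output $\bar y$. Any state feedback is absorbed into $f$. Section \ref{drift} lets $u$ and $\bar y$ vary.

\begin{assumption}\label{a1}
For each $\theta$ the plant has a unique steady state $\xs(\theta)$. The maps $\xs$ and $g$ are Lipschitz with constants $M_x,M_g>0$. There are a function $V$ and $\alpha_1,\alpha_2,\alpha_3>0$ such that, with $x^+=f(x,u)+\Gamma\theta$,
\begin{gather*}
\alpha_1\|x-\xs(\theta)\|^2\le V(x,\theta)\le\alpha_2\|x-\xs(\theta)\|^2,\\
V(x^+,\theta)-V(x,\theta)\le-\alpha_3\|x-\xs(\theta)\|^2,
\end{gather*}
and $\mu\triangleq2(\alpha_2-\alpha_3)/\alpha_1<1$.
\end{assumption}

These are the standing properties of the plant in \cite{luo}, and they define the constants in its theorem. The decrease condition is written in the form applied in the appendix of that paper. Since $\alpha_1\|x^+-\xs(\theta)\|^2\le V(x^+,\theta)\le(\alpha_2-\alpha_3)\|x-\xs(\theta)\|^2$, we have
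\begin{align}\label{contract}
\|x^+-\xs(\theta)\|\le a\|x-\xs(\theta)\|,\qquad a\triangleq\sqrt{\mu/2}<1/\sqrt2 .
\end{align}
We make no further use of $V$.

\subsection{Problem formulation}
For a positive definite matrix $Q$, let
\begin{align*}
\Phi(\theta,y)=\|y-\bar y\|+\theta^{\mathrm T}Q\theta,\qquad \Phi(\theta)\triangleq\Phi(\theta,g(\xs(\theta))).
\end{align*}
The adversary seeks a minimizer $\theta^*$ of $\Phi(\theta)$ over $\mathcal U=\{\theta:\|\theta\|^2\le R\}$. It observes $J_k\triangleq\Phi(\theta_k,y_{k+1})$ and, for $k\ge1$, sets
\begin{align}\label{alg}
\theta_k=w_k+\delta v_k,\qquad
\tilde\phi_k=\frac p\delta(J_k-J_{k-1})v_k,\qquad
w_{k+1}=\Pi_{\mathcal U}[w_k-\eta\tilde\phi_k].
\end{align}
Here $\delta,\eta>0$, the $v_k$ are independent and uniform on the unit sphere, and $\Pi_{\mathcal U}$ is the Euclidean projection. We fix initial data $x_0$, $w_1\in\mathcal U$ and $\theta_0$ with $\|\theta_0-w_1\|\le\delta$. The scheme enforces the energy constraint on $w_k$, so the injections lie in $\mathcal B=\{\theta:\|\theta\|\le\sqrt R+\delta\}$. Performance is measured by
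\begin{align*}
G_T\triangleq\frac1T\sum_{k=1}^T\E[\Phi(\theta_k)-\Phi(\theta^*)].
\end{align*}

\begin{assumption}\label{a2}
$\Phi(\theta)$ is $M$-Lipschitz on $\mathcal B$, and $\Phi(\theta,y)$ is $M_y$-Lipschitz in $y$.
\end{assumption}

The proofs in \cite{luo} use $M$ in this sense. The restriction to $\mathcal B$ is needed because the cost grows quadratically. Throughout, we write
\begin{align*}
\epsilon=M\delta,\qquad L=M_xM_yM_g,\qquad s=\eta p/\delta,
\end{align*}
and $\rho$ denotes the largest eigenvalue of
\begin{align*}
P=\begin{bmatrix}6s^2(M^2+\mu L^2)&sL\sqrt{6\mu(1+\mu)}\\ sL\sqrt{6\mu(1+\mu)}&\mu\end{bmatrix}.
\end{align*}

\begin{claim}[{\cite[Theorem 1]{luo}}]
Under Assumptions \ref{a1} and \ref{a2}, fix $\epsilon>0$ and let $\eta=\kappa\epsilon/(pT)$ with $0<\kappa<\kappa^*$. Then
\begin{align}\label{claim}
G_T=\mathcal O\left(\frac{p^2(1+\mu)(1+\sqrt{1+\mu})}{(1-\rho)T^2}+\frac{\mu p^2}{T}\right).
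\end{align}
\end{claim}

The threshold $\kappa^*$ is defined in the proof in \cite{luo} by the condition $\max\{P_{11},P_{22}\}+P_{12}<1$, whose left side bounds $\rho$. Since $s=\kappa M/T$, we have $\kappa^*=c^*T$ with $c^*>0$ depending only on $M,L,\mu$. If $\kappa\le cT$ for a fixed $c<c^*$, then $\rho$ stays away from $1$, and \eqref{claim} asserts that $G_T\to0$. The theorem also states that $\rho=\mathcal O(\max\{(1-\mu)^2/(1+\mu),\mu\}+1-\mu)$. This is immediate, because the expression in parentheses is at least $1>\rho$.

\section{Optimality gap of the model-free attack}\label{analysis}
We first record one inequality for spherical probing. We then refute the Claim, prove the corrected bound, and show that the corrections are needed.

\subsection{Preliminaries of zeroth-order optimization}
The proof in \cite{luo} treats $\Phi$ as convex, although this does not follow from its hypotheses. We state the condition explicitly. It holds, for example, whenever $g\circ\xs$ is affine.

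\begin{assumption}\label{a3}
$\Phi(\theta)$ is convex on $\mathcal B$.
\end{assumption}

The next lemma is a form of the sphere identity of \cite{fkm}.

\begin{lemma}\label{sphere}
Under Assumptions \ref{a2} and \ref{a3}, for $w,\vartheta\in\mathcal U$ and $v$ uniform on the unit sphere,
\begin{align*}
\E\,\Phi(w+\delta v)-\Phi(\vartheta)\le\epsilon+\frac p\delta\,\E[\Phi(w+\delta v)\langle v,w-\vartheta\rangle].
\end{align*}
\end{lemma}

\subsection{A counterexample}
\begin{proposition}\label{prop}
The Claim is false for every $p\ge1$ and $\mu\in[0,1)$, even for linear plants satisfying Assumption \ref{a3}.
\end{proposition}
\begin{proof}
Take $x_{k+1}=\theta_k$, $y_k=x_k$, $\bar y=0$, $R=1$, $Q=qI$ with $q>0$, and $\delta\le1$. Assumption \ref{a1} holds with $V=\|x-\theta\|^2$, $\alpha_1=\alpha_2=1$ and $\alpha_3=1-\mu/2$. The cost $\Phi(\theta)=\|\theta\|+q\|\theta\|^2$ is convex, with $M=1+4q$ and $\theta^*=0$.

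Start from $w_1=0$ and $\|\theta_0\|=\delta$. As $J_k=\Phi(\theta_k)$ depends only on $\|\theta_k\|$, induction gives $\tilde\phi_k=0$, $w_k=0$ and $\|\theta_k\|=\delta$ for all $k\ge1$. In particular, every injection obeys the energy constraint. Hence
\begin{align*}
G_T=\delta+q\delta^2>\epsilon/M\qquad\text{for all $T$ and $\eta$},
\end{align*}
which contradicts \eqref{claim}.
\end{proof}

\begin{remark}
The initialization is not responsible. The symmetry of $v$ and the inequality $\|w+\delta v\|+\|w-\delta v\|\ge2\delta$ give $G_T\ge\epsilon/M$ on this plant from any starting point.
\end{remark}

\subsection{Performance analysis}
Let $e_k=J_k-\Phi(\theta_k)$ be the error made by reading the output before the plant has settled. Define
\begin{align*}
b=\frac{aL}{1-a},\qquad K=M+2b,\qquad d_0=\frac{\|x_0-\xs(\theta_0)\|}{M_x},\qquad \chi=1+\frac{d_0^2}{4\delta^2T}.
\end{align*}
The gain from increments of the injection to $e_k$ is at most $b=\mathcal O(L\sqrt\mu)$. The gain to increments of $J_k$ is at most $K$, and the update \eqref{alg} closes the loop with gain $s$. The first lemma below is the resulting small-gain estimate. The second shows that it covers all step sizes of the Claim.

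\begin{lemma}\label{gain}
Under Assumptions \ref{a1} and \ref{a2}, if $sK\le5/7$, then along every sample path
\begin{align*}
\sum_{k=1}^Te_k^2\le49b^2\delta^2\chi T,\qquad \sum_{k=1}^T\|\tilde\phi_k\|^2\le49p^2K^2\chi T.
\end{align*}
\end{lemma}

\begin{lemma}\label{range}
If $\rho<1$, then $sK<1/\sqrt2<5/7$.
\end{lemma}

Lemmas \ref{sphere}, \ref{gain} and \ref{range} are proved in Appendices \ref{A}, \ref{B} and \ref{C}. They yield the corrected theorem.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $sK\le5/7$. The latter is true whenever $\eta=\kappa\epsilon/(pT)$ with $0<\kappa<\kappa^*$. Then, for every $T\ge1$,
\begin{align}\label{bound}
G_T\le\epsilon+\frac{2R}{\eta T}+\left(25\eta p^2K^2+14b\sqrt{Rp}\right)\chi .
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{D}.
\end{proof}

The four terms account for the probing signal, the initial distance to $\theta^*$, the size of the gradient estimates, and their bias. When $\kappa$ is proportional to $T$, the rate in \eqref{claim} holds above a floor.

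\begin{corollary}\label{rate}
Under Assumptions \ref{a1}--\ref{a3}, let $\kappa=cT$ with $0<c<c^*$, and put
\begin{align*}
F=(2+25cK^2p)\epsilon+14b\sqrt{Rp},\qquad A=\frac{2Rp}{c\epsilon}+\frac{Fd_0^2}{4\delta^2}.
\end{align*}
Then $G_T\le F+A^2/(4\epsilon T^2)$. Thus $G_T\le F+\mathcal O(p^2/T^2)$, with an implied constant independent of $p$ and $T$, and \eqref{claim} holds as an upper bound on $G_T-F$.
\end{corollary}
\begin{proof}
With $\eta=c\epsilon/p$, inequality \eqref{bound} gives $G_T\le F-\epsilon+A/T$. Moreover, $A/T\le\epsilon+A^2/(4\epsilon T^2)$ and $A=\mathcal O(p)$.
\end{proof}

\begin{remark}
The exponent $2$ is bought with an extra $\epsilon$ in the floor and does not indicate fast convergence. Also, $\kappa$ cannot be taken arbitrarily small. By Lemma \ref{gain}, the iterate travels at most $\eta\sum_{k=1}^T\|\tilde\phi_k\|\le7K\kappa\epsilon\sqrt\chi$ in total, so it cannot reach a distant minimizer when $\kappa\epsilon$ is small.
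\end{remark}

\subsection{Necessity of the corrections}
Letting $q\to0$ in Proposition \ref{prop} gives $M\to1$, so the first term of \eqref{bound} is needed with its coefficient $1$. One might hope that the Claim is true up to this smoothing error. The next theorem rules that out in two ways.

\begin{theorem}\label{lower}
Let $R=1$, $w_1=0$, $\|\theta_0\|=\delta$ and $x_0=\xs(\theta_0)$.
\begin{enumerate}
\item For every $p\ge1$ and $\mu\in[0,1)$, there is an instance satisfying Assumptions \ref{a1} and \ref{a2} for which $G_T=(1-\delta)^2/2$ for all $T$, all $\eta$ and all $\delta\le1$.
\item For every $\mu\in(0,1)$, there is a linear instance with $p=1$ satisfying Assumptions \ref{a1}--\ref{a3} for which $G_T\ge\frac18\sqrt{\mu/2}$ for all $T$, all $\delta\le10^{-3}$ and all $\eta$ with $\rho<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{E}.
\end{proof}

Part 1 shows that Assumption \ref{a3} cannot be dropped. In part 2, the bias term $14b\sqrt{Rp}$ of \eqref{bound} is at most $59\sqrt{\mu/2}$. It is therefore attained up to an absolute constant, however small $\epsilon$ is.

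\section{Drift effects on the optimality gap}\label{drift}
Let $u_k$ and $\bar y_k$ now be deterministic sequences. Denote the corresponding steady-state maps, costs and minimizers by $x_{ss,k}$, $\Phi_k$ and $\theta_k^*$. The observation is $J_k=\|y_{k+1}-\bar y_k\|+\theta_k^{\mathrm T}Q\theta_k$, the gap $G_T$ averages $\E[\Phi_k(\theta_k)-\Phi_k(\theta_k^*)]$, and $d_0$ is defined through $x_{ss,0}$.

\begin{theorem}\label{moving}
Suppose that Assumptions \ref{a1}--\ref{a3} hold for every $k$ with common constants and that $sK\le5/7$. Suppose also that, for all $k\ge1$ and $\theta\in\mathcal B$,
\begin{align*}
\|x_{ss,k}(\theta)-x_{ss,k-1}(\theta)\|\le M_x\omega,\qquad|\Phi_k(\theta)-\Phi_{k-1}(\theta)|\le M\omega .
\end{align*}
Let $\Lambda=\sum_{k=2}^T\|\theta^*_k-\theta^*_{k-1}\|$. Then \eqref{bound} holds with $2R$ replaced by $2R+2\sqrt R\Lambda$ and $\chi$ replaced by $\chi'=(1+\frac{\omega}{2\delta})^2+\frac{d_0^2}{4\delta^2T}$.
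\end{theorem}
\begin{proof}
See Appendix \ref{F}.
\end{proof}

\section{Discussion}\label{discussion}
The counterexamples correspond to identifiable steps of \cite[Appendix IX-D]{luo}. The last explicit bound on the gap there contains the constant $194M^2p^2+2M\delta$, inside the quantity $l_3$, and this constant is lost in the passage to $\mathcal O$-notation. Restoring it is not enough to complete that argument, which also uses convexity and the inequality $\|w_{k-1}-w_k^*\|\le\|w_{k-1}-w_k\|$. This inequality fails whenever the iterate rests at a non-optimal point, as in Theorem \ref{lower}, part 1.

A vanishing gap can be obtained by shrinking $\delta$ with $T$ and letting the plant settle between updates. Waiting in this way is a familiar device in sampled-data extremum seeking \cite{teel}; see also the comments on sampling periods in \cite{he}.

\begin{corollary}\label{hold}
Under Assumptions \ref{a1}--\ref{a3}, hold each $\theta_k$ for $N$ plant steps and read $J_k$ after the last of them. Choose $N\ge1$ with $La^N/(1-a^N)\le M/\sqrt T$, so that $N=\mathcal O(\log T)$ suffices. Let $\delta=5\sqrt{R/T}$ and $\eta=\sqrt R/(pM\sqrt T)$. Then, over $T$ updates,
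\begin{align*}
G_T\le246\left(1+\frac{d_0^2}{100R}\right)pM\sqrt{\frac RT}.
\end{align*}
\end{corollary}
\begin{proof}
The sampled plant satisfies \eqref{contract} with $a^N$ in place of $a$, and the proof of \eqref{bound} uses the dynamics only through \eqref{contract}. Now $b\le M/\sqrt T$, $K\le3M$, $sK\le3/5$ and $\chi=1+d_0^2/(100R)$. The four terms of \eqref{bound} are at most $5$, $2p$, $225p\chi$ and $14\sqrt p\,\chi$ times $M\sqrt{R/T}$.
\end{proof}

\section{Conclusion}\label{conclusion}
The vanishing optimality gap asserted in \cite[Theorem 1]{luo} does not hold. For convex costs, a pathwise small-gain estimate and the usual analysis of projected descent give a valid bound over the whole original range of step sizes. Its probing term is sharp, and its bias term has the right order in $\mu$. We have not optimized the dependence on $p$, which can be improved in the absence of dynamics \cite{ye}, and we have not treated the noisy setting of \cite[Theorem 2]{luo}.

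\section{Appendix}
\subsection{Proof of Lemma \ref{sphere}}\label{A}
Let $\xi=tv$ be uniform in the unit ball, where $t\in[0,1]$ is independent of $v$. A Lipschitz function is differentiable almost everywhere and obeys the divergence theorem. The ratio of surface area to volume for a ball of radius $\delta$ is $p/\delta$, so
\begin{align*}
\frac p\delta\,\E[\Phi(w+\delta v)v]=\E\,\nabla\Phi(w+\delta\xi).
\end{align*}
By convexity and then the Lipschitz property, almost surely
\begin{align*}
\langle\nabla\Phi(w+\delta\xi),w-\vartheta\rangle
&\ge\Phi(w+\delta\xi)-\Phi(\vartheta+\delta\xi)\\
&\ge\Phi(w+\delta v)-M\delta(1-t)-\Phi(\vartheta)-M\delta t .
\end{align*}
Taking expectations proves the lemma. \hfill$\square$

\subsection{Proof of Lemma \ref{gain}}\label{B}
For $k\ge0$, let $z_k=M_yM_g\|x_{k+1}-\xs(\theta_k)\|$, so that $|e_k|\le z_k$. For $k\ge1$, let $d_k=\|\theta_k-\theta_{k-1}\|$ and $r_k=|J_k-J_{k-1}|$. Set $z_{-1}=r_0=0$ and recall the definition of $d_0$. Then
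\begin{align}
z_k&\le az_{k-1}+aLd_k &&(k\ge0),\label{i1}\\
r_k&\le Md_k+z_k+z_{k-1} &&(k\ge0),\label{i2}\\
d_k&\le sr_{k-1}+2\delta &&(k\ge1).\label{i3}
\end{align}
Inequality \eqref{i1} follows from \eqref{contract} and, for $k\ge1$, from
\begin{align*}
\|x_k-\xs(\theta_k)\|\le\|x_k-\xs(\theta_{k-1})\|+M_xd_k .
\end{align*}
Inequality \eqref{i2} follows from $J_k=\Phi(\theta_k)+e_k$. For \eqref{i3} with $k\ge2$, the projection is nonexpansive, so $\|w_k-w_{k-1}\|\le\eta\|\tilde\phi_{k-1}\|=sr_{k-1}$, and the two probes add at most $2\delta$. For $k=1$, both $\theta_0$ and $\theta_1$ are within $\delta$ of $w_1$.

View $z,r,d$ as nonnegative vectors indexed by $0,\dots,T$. Delaying such a vector by one index and inserting a zero does not increase its Euclidean norm. Hence \eqref{i1} gives $\|z\|\le a\|z\|+aL\|d\|$, that is, $\|z\|\le b\|d\|$. Then \eqref{i2} gives $\|r\|\le K\|d\|$, and \eqref{i3} gives
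\begin{align*}
\|d\|\le s\|r\|+\sqrt{d_0^2+4\delta^2T}\le\tfrac57\|d\|+2\delta\sqrt{\chi T}.
\end{align*}
Thus $\|d\|\le7\delta\sqrt{\chi T}$. Both assertions follow, since $|e_k|\le z_k$ and $\|\tilde\phi_k\|=pr_k/\delta$. \hfill$\square$

\subsection{Proof of Lemma \ref{range}}\label{C}
Both eigenvalues of $P$ are below $1$, so $\det(I-P)>0$. After division by $1-\mu$, this is the first inequality in
\begin{align*}
1>6s^2\left(M^2+\frac{2\mu L^2}{1-\mu}\right)\ge6s^2(M^2+2b^2)\ge2s^2K^2 .
\end{align*}
The second uses $\mu=2a^2$ and $1-2a^2\le2(1-a)^2$, which is equivalent to $(1-2a)^2\ge0$. The third is $(M+b+b)^2\le3(M^2+2b^2)$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}\label{D}
The statement about $\kappa$ follows from Lemma \ref{range}. For any $\vartheta\in\mathcal U$, nonexpansiveness of the projection gives
\begin{align*}
2\eta\langle\tilde\phi_k,w_k-\vartheta\rangle\le\|w_k-\vartheta\|^2-\|w_{k+1}-\vartheta\|^2+\eta^2\|\tilde\phi_k\|^2 .
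\end{align*}
Summing and applying Lemma \ref{gain}, we obtain
\begin{align}\label{tele}
\sum_{k=1}^T\langle\tilde\phi_k,w_k-\vartheta\rangle\le\frac{\|w_1-\vartheta\|^2}{2\eta}+25\eta p^2K^2\chi T .
\end{align}

Let $\zeta_k=w_k-\theta^*$, so that $\|\zeta_k\|^2\le4R$. Let $\E_k$ denote expectation given $v_1,\dots,v_{k-1}$. These variables determine $w_k$ and $J_{k-1}$, and $\E_kv_k=0$. Hence $\E_k\tilde\phi_k=\frac p\delta\E_k[(\Phi(\theta_k)+e_k)v_k]$, and Lemma \ref{sphere} yields
\begin{align}\label{step}
\E_k\Phi(\theta_k)-\Phi(\theta^*)\le\epsilon+\E_k\langle\tilde\phi_k,\zeta_k\rangle-\frac p\delta\E_k[e_k\langle v_k,\zeta_k\rangle].
\end{align}
We have $\E_k\langle v_k,\zeta_k\rangle^2=\|\zeta_k\|^2/p\le4R/p$. The Cauchy--Schwarz inequality and Lemma \ref{gain} therefore give
\begin{align}\label{bias}
\frac p\delta\,\E\sum_{k=1}^T|e_k\langle v_k,\zeta_k\rangle|
\le\frac p\delta\cdot7b\delta\sqrt{\chi T}\cdot\sqrt{\frac{4RT}p}
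\le14b\sqrt{Rp}\,\chi T ,
\end{align}
where the last step uses $\chi\ge1$. Take expectations in \eqref{step}, average over $k$, and insert \eqref{bias} and \eqref{tele} with $\vartheta=\theta^*$. The result is \eqref{bound}. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}\label{E}
\emph{Part 1.} Keep the state equation and the function $V$ of Proposition \ref{prop}, and take $y_k=\|x_k\|$, $\bar y=1$, $Q=I/2$ and $M=3$. On $\mathcal U$ the cost is $\Phi(\theta)=\frac12+\frac12(1-\|\theta\|)^2$, with minimum $\frac12$. Again $J_k$ depends only on $\|\theta_k\|$, so $w_k=0$ and $\|\theta_k\|=\delta$ for all $k\ge1$. Hence $G_T=(1-\delta)^2/2$.

\emph{Part 2.} Let $a=\sqrt{\mu/2}$. Consider the plant with state $x=(x',x'')\in\mathbb R^2$ given by
\begin{align*}
x'_{k+1}=\theta_k,\qquad x''_{k+1}=ax'_k,\qquad y_k=x''_k,
\end{align*}
with $\bar y=2a$ and $Q=a/2$. Then $\xs(\theta)=(\theta,a\theta)$ and $\|x^+-\xs(\theta)\|=a|x'-\theta|$. Thus Assumption \ref{a1} holds with $V=\|x-\xs(\theta)\|^2$, $\alpha_1=\alpha_2=1$ and $\alpha_3=1-a^2$. For $|\theta|\le2$,
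\begin{align*}
\Phi(\theta)=\tfrac{3a}2+\tfrac a2(1-\theta)^2 .
\end{align*}
This is convex, with $\theta^*=1$ and $M=3a$. We also have $L=\sqrt{1+a^2}$, $b\le4.2a$, $K\le12a$ and $\chi=1$.

For $k\ge1$, the observation is $J_k=a|\theta_{k-1}-2|+\frac a2\theta_k^2$, and its first term does not depend on $v_k$. Therefore
\begin{align*}
\E_k\tilde\phi_k=\frac a{2\delta}\,\E_k[(w_k+\delta v_k)^2v_k]=aw_k .
\end{align*}
On average, the attack sees only the energy penalty. Lemma \ref{range} gives $\eta K\le5\delta/7$. Taking expectations in \eqref{tele} with $\vartheta=w_1=0$, we find
\begin{align*}
\frac1T\sum_{k=1}^T\E w_k^2\le\frac{25\eta K^2}a\le25\cdot\frac57\cdot12\,\delta\le\frac14 .
\end{align*}
Hence $m\triangleq\frac1T\sum_{k=1}^T\E\theta_k=\frac1T\sum_{k=1}^T\E w_k\le\frac12$. By Jensen's inequality, $G_T\ge\frac a2(1-m)^2\ge a/8$. \hfill$\square$

\subsection{Proof of Theorem \ref{moving}}\label{F}
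In Appendix \ref{B}, use $x_{ss,k}$ in $z_k$ and $\Phi_k$ in $e_k$, and redefine $d_k=\|\theta_k-\theta_{k-1}\|+\omega$ for $k\ge1$. The drift hypotheses preserve \eqref{i1} and \eqref{i2}, while \eqref{i3} holds with $2\delta+\omega$ in place of $2\delta$. Since $d_0^2+(2\delta+\omega)^2T=4\delta^2\chi'T$, Lemma \ref{gain} holds with $\chi'$ in place of $\chi$.

In Appendix \ref{D}, compare with $\theta_k^*$ at step $k$. All points involved lie in $\mathcal U$, so
\begin{align*}
\|w_k-\theta_k^*\|^2-\|w_k-\theta_{k-1}^*\|^2\le4\sqrt R\,\|\theta_k^*-\theta_{k-1}^*\| .
\end{align*}
The telescoping sum \eqref{tele} thus gains at most $2\sqrt R\Lambda/\eta$. Inequalities \eqref{step} and \eqref{bias} hold as before, with $\Phi_k$, $\theta_k^*$ and $\chi'$. \hfill$\square$

\end{document}
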